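# A short proof of exponential learning with endogenous information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bose, Magdalinos and Makris (2021) consider a Bayesian agent who must discover which of two laws governs the arrival of her opportunities to experiment. Arrival probabilities are bounded away from zero and one and are affine in a stock of past experimentation. She takes an opportunity when the stock is below a history-dependent threshold, whose infimum over time is almost surely positive. They show that she learns the truth at an exponential rate. We give a short elementary proof, based on the observation that every opportunity either falls in an informative period or creates one. The only properties of the stock's law of motion that it uses are that the stock after an experiment is continuous and positive at a current stock of zero. The rate is explicit, and it is non-random when the thresholds exceed a positive constant, as they are taken to do in the original proof. Under the original monotonicity and stability hypotheses, a supplementary argument gives a non-random rate without such a constant.

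**Keywords:** Bayesian learning, endogenous data, threshold experimentation, Hellinger affinity

**JEL:** C11, D83

## 1 Introduction

What an agent does today can change the evidence she sees tomorrow. A firm's adoption decisions may affect how often profitable technologies appear, and a consumer who gives in to an urge may make later urges more frequent. An agent who does not know the strength of this feedback has to infer it from data that her own behaviour keeps altering.

Bose, Magdalinos and Makris (2021), henceforth BMM, study such problems in a model with two states of nature and a threshold rule for experimentation. Their main result is that the posterior probability of the false state vanishes almost surely at an exponential rate. (This is the Theorem 1 of their Section 6. A result on optimal decisions in their Section 4 carries the same number and is not our subject.) The obstacle is that the two states make the same prediction when the stock of past experimentation is zero. The stock may start at a negative value, and it may return to the vicinity of zero many times.

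We reduce the theorem to three facts.

- When an opportunity arrives, either the stock is already away from zero, or the agent experiments and moves it away from zero.
- Opportunities arrive with positive frequency.
- The log-likelihood ratio in favour of the truth is at least a constant multiple of the sum of the squared stocks, up to a logarithmic error.

The first fact is immediate from the experimentation rule. The other two follow from Markov's inequality and the first Borel–Cantelli lemma. The resulting proof treats both states and both signs of the stock at once, and it uses no law of large numbers.

Section 2 compares the argument with earlier work. Section 3 sets out the model and Section 4 states the results. Appendix A contains the proof. Appendix B shows that, under BMM's full hypotheses, the rate can be taken non-random even when the thresholds have only a random positive lower bound.

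## 2 Related Literature

An optimizing agent may stop generating information before she has learned the truth; see Rothschild (1974) and Easley and Kiefer (1988), and Fryer and Harms (2018) for restless bandits. BMM identify an environment in which this does not happen.

Our probabilistic tools are classical. The use of the square root of a likelihood ratio, whose mean is the Hellinger affinity, goes back to Kakutani (1948), and Kabanov, Liptser and Shiryaev (1977) extended his criterion to dependent sequences. Our Proposition 1(a) is a binary form of the argument in Vovk (2007, Theorem 2 and Section 3.1, with $\alpha=0$), who traces it to earlier work by himself and by Fujiwara. Walker (2004) uses square roots of likelihood ratios to prove Bayesian consistency, and Choi and Ramamoorthi (2008, Section 3) explain how they combine with Markov's inequality to give exponential rates. Frick, Iijima and Ishii (2023) apply related martingale arguments to economic learning models. Proposition 1(b) is the exponential-moment method of Chernoff (1952). We claim no novelty for either part, and we prove both in full.

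The closest work is BMM's own proof, which is the only earlier proof of the theorem that we know. It has five components:

1. A martingale strong law replaces the increments of the log-likelihood ratio by their conditional means, which are Kullback–Leibler functions of the stock, one for each state.
2. Two rounds of differentiation establish the curvature and monotonicity of these functions.
3. A general proposition, resting on Jensen's inequality and a second use of the strong law, reduces the problem to a lower bound on the conditional mean of the stock.
4. A lemma shows that the negative part of the stock decays geometrically.
5. A case analysis, according to the sign of the stock and its position relative to the threshold, supplies the required lower bound.

We keep from the last component the idea that a low stock triggers experimentation. The difference is that BMM bound the conditional mean of the stock at every date, whereas we bound the sum of two consecutive squared stocks along the realized path. A stock far from zero, of either sign, is then counted as informative at once, and we never need to ask where it goes next. This is inequality (4.1) below. It replaces components 3–5, and the affinity bound replaces components 1 and 2.

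## 3 Model

In each period $t\ge1$ the agent observes $x_t\in\{0,1\}$, where $x_t=1$ means that an opportunity to experiment has arrived. Write $x^t=(x_1,\dots,x_t)$. The stock $h_t$ and the threshold $\overline h_t$ are functions of $x^{t-1}$, which BMM denote by $f_t$ and $\overline f_t$. In state $\theta_i$, $i\in\{0,1\}$, the data have law $\mathbb P_i$, given by

$$\mathbb P_i(x_t=1\mid x^{t-1})=p+\phi_i h_t, \tag{3.1}$$

where $p\in(0,1)$ and $\phi_1>\phi_0\ge0$. Put $\Delta=\phi_1-\phi_0$.

The stock lies in a compact interval $I\subset(-p/\phi_1,(1-p)/\phi_1)$ that contains zero. This covers both ranges in BMM's (5.3). By compactness there is a constant $q>0$ with

$$q\le p+\phi_i z\le 1-q\qquad\text{for all } z\in I,\ i\in\{0,1\}. \tag{3.2}$$

Starting from a given $h_1\in I$, the experimentation decision $d_t$ and the stock follow

$$d_t=x_t\mathbf 1\{h_t<\overline h_t\},\qquad h_{t+1}=g(h_t,d_t), \tag{3.3}$$

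where $g:I\times\{0,1\}\to I$.

**Assumption 1.**

(a) $\inf_t\overline h_t>0$ almost surely in each state.

(b) $g(0,1)>0$, and $g(\cdot,1)$ is continuous at zero.

Part (a) is BMM's (5.5). Part (b) follows from their (5.7) and their requirement that $g$ be differentiable. By (b), we can fix a constant $c>0$ such that

$$z\in I,\ |z|<c\quad\Longrightarrow\quad g(z,1)\ge c. \tag{3.4}$$

BMM impose further conditions, which we need only in Appendix B.

**Assumption 2.**

(a) $h_t$ is nondecreasing in each coordinate of $x^{t-1}$.

(b) $g(0,0)=0$, and $g(\cdot,0)$ and $g(\cdot,1)$ are nondecreasing on $I\cap[0,\infty)$.

(c) There is $\gamma\in[0,1)$ such that $g(z,0)\ge\gamma z$ for all negative $z\in I$.

Part (a) is stated after their (5.2). Parts (b) and (c) follow from their (5.7) and (5.8) by the mean value theorem. Thus every model that satisfies BMM's hypotheses satisfies both of our assumptions.

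The agent gives prior probability $\mu_0\in(0,1)$ to $\theta_1$. Writing $\mathbb P_i(x^t)$ for the probability of the observed history in state $\theta_i$, her posterior is

$$\mu(x^t)=\frac{\mu_0\mathbb P_1(x^t)}{\mu_0\mathbb P_1(x^t)+(1-\mu_0)\mathbb P_0(x^t)}. \tag{3.5}$$

As in BMM, the constants implicit in almost sure $O(\cdot)$ statements may depend on the sample path.

## 4 Asymptotic Learning

Let $h_*>0$ be any almost sure lower bound for the thresholds. It may be a constant or a random variable; by Assumption 1(a), $\inf_t\overline h_t$ is always available. Put $\varepsilon=\min\{c,h_*\}$. The key inequality is

$$h_t^2+h_{t+1}^2\ \ge\ \varepsilon^2x_t\qquad\text{for every } t. \tag{4.1}$$

It is trivial unless $x_t=1$ and $|h_t|<\varepsilon$. In that case $h_t<\overline h_t$, so the agent experiments, and $h_{t+1}=g(h_t,1)\ge c\ge\varepsilon$ by (3.4).

The two states' predictions for period $t$ differ by $\Delta h_t$. So (4.1) says that each opportunity brings a fixed amount of disagreement between them. The next proposition converts disagreement into evidence, and also counts the opportunities.

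**Proposition 1.** *Let $P$ and $Q$ be laws of a binary sequence such that $u_j=P(x_j=1\mid x^{j-1})$ and $v_j=Q(x_j=1\mid x^{j-1})$ always lie in $(0,1)$. Let $L_t=Q(x^t)/P(x^t)$. Then, $P$-almost surely, for all sufficiently large $t$:*

$$\text{(a)}\quad \log L_t\le-\sum_{j=1}^t(u_j-v_j)^2+4\log t,$$

$$\text{(b)}\quad \sum_{j=1}^t x_j\ge\frac12\sum_{j=1}^t u_j-2\log t.$$

Applying (a), (4.1) and (b) in that order gives the learning theorem.

**Theorem 1.** *In the model of Section 3, suppose that Assumption 1 holds, and let $h_*>0$ be an almost sure lower bound for the thresholds. Set*

$$\rho=\tfrac15\,q\,\Delta^2\min\{c,h_*\}^2,$$

*which is non-random if $h_*$ is. Then, as $t\to\infty$:*

*(i) in state $\theta_1$, $\ 1-\mu(x^t)=O(e^{-\rho t})$ almost surely;*

*(ii) in state $\theta_0$, $\ \mu(x^t)=O(e^{-\rho t})$ almost surely.*

The quadratic dependence on $h_*$ cannot be improved in general. If $g(z,0)=z$ for $z\ge0$ and $h_1=\overline h_t=h_*$ for all $t$, the agent never experiments and the data are i.i.d. The exact rate is then a Kullback–Leibler divergence between two Bernoulli laws, which is asymptotic to $\Delta^2h_*^2/(2p(1-p))$ as $h_*\to0$.

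BMM's proof treats $h_*$ as a constant: it is introduced after their (8.24) and enters the constant $\kappa$ of their Proposition 1. On that reading, Theorem 1 is their theorem under fewer hypotheses. Taken literally, however, their condition (5.5) allows $\inf_t\overline h_t$ to be a random variable with arbitrarily small positive values. Theorem 1 then gives an exponential rate that depends on the path. The next result shows that a single rate works in this case too.

**Theorem 2.** *In the model of Section 3, under Assumptions 1 and 2, conclusions (i) and (ii) hold for some non-random $\rho>0$.*

Proposition 1 and Theorem 1 are proved in Appendix A, and Theorem 2 in Appendix B.

## 5 Appendix A: Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** All expectations are under $P$. Suppose that $Y_j>0$ is a function of $x^j$, that $a_j$ is a function of $x^{j-1}$, and that $\mathbb E(Y_j\mid x^{j-1})\le e^{-a_j}$. By iterated expectations, $Z_t=\prod_{j\le t}Y_je^{a_j}$ has mean at most one, so $P(Z_t>t^2)\le t^{-2}$. By the Borel–Cantelli lemma, almost surely,

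$$\sum_{j=1}^t\log Y_j\le-\sum_{j=1}^t a_j+2\log t\qquad\text{for all large } t. \tag{5.1}$$

For (a), take $Y_j=\sqrt{L_j/L_{j-1}}$, with $L_0=1$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}
\mathbb E(Y_j\mid x^{j-1})&=\sqrt{u_j}\sqrt{v_j}+\sqrt{1-v_j}\sqrt{1-u_j}\\
&\le\sqrt{(u_j+1-v_j)(v_j+1-u_j)}=\sqrt{1-(u_j-v_j)^2}\le e^{-(u_j-v_j)^2/2}.
\end{aligned}$$

So (5.1) holds with $a_j=(u_j-v_j)^2/2$, and doubling it gives (a).

For (b), take $Y_j=e^{-x_j}$. Then $\mathbb E(Y_j\mid x^{j-1})=1-(1-e^{-1})u_j\le e^{-u_j/2}$, and (5.1) with $a_j=u_j/2$ is (b). ∎

**Proof of Theorem 1.** Summing (4.1) over the first $t-1$ periods gives

$$\sum_{j=1}^t h_j^2\ \ge\ \frac{\varepsilon^2}{2}\sum_{j=1}^t x_j-O(1). \tag{5.2}$$

Let $\theta_i$ be the true state, and apply Proposition 1 to $P=\mathbb P_i$ and $Q=\mathbb P_{1-i}$. Here $(u_j-v_j)^2=\Delta^2h_j^2$ and $u_j\ge q$. By (a), (5.2) and (b), almost surely,

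$$\begin{aligned}
\log L_t&\le-\Delta^2\sum_{j=1}^t h_j^2+O(\log t)\\
&\le-\tfrac12\Delta^2\varepsilon^2\sum_{j=1}^t x_j+O(\log t)\ \le\ -\tfrac14\,q\Delta^2\varepsilon^2\,t+O(\log t).
\end{aligned}$$

Hence $L_t\le e^{-\rho t}$ for all large $t$, where $\rho=q\Delta^2\varepsilon^2/5$. By (3.5), the posterior probability of the false state is at most its prior odds times $L_t$. This proves both (i) and (ii). ∎

## 6 Appendix B: Proof of Theorem 2

Here we also use Lévy's zero–one law: for any event $F$ determined by the data, $\mathbb P_i(F\mid x^t)\to\mathbf 1_F$ almost surely under $\mathbb P_i$ (Williams (1991), Chapter 14).

It suffices to find a non-random $\varepsilon>0$ such that, almost surely in each state, there is an integer $K\ge0$ with

$$h_{t-K}^2+h_{t+1}^2\ge\varepsilon^2x_t\qquad\text{for all large } t. \tag{6.1}$$

The lag $K$ may depend on the path. Summing (6.1) gives (5.2) whatever its value, and the rest of the proof of Theorem 1 then yields the rate $q\Delta^2\varepsilon^2/5$.

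Write $h(s)$ and $\overline h(s)$ for the stock and threshold that follow a finite history $s$, and $0^K$ for a run of $K$ zeros. Every finite history has positive probability, so $\overline h(s)>0$ by Assumption 1(a). Let $z_t=h(0^{t-1})$. Then $z_{t+1}=g(z_t,0)$, and $h_t\ge z_t$ by Assumption 2(a). By Assumption 2(b), once $z_t$ is nonnegative it remains so. There are therefore three cases.

*Case 1: $z_t\le0$ for all $t$.* Assumption 2(b) and (c) give $\gamma^{t-1}z_1\le z_t\le0$, so $z_t\to0$. Since $z_t<\overline h(0^{t-1})$, we have $h(0^{t-1}1)=g(z_t,1)$, which is at least $c$ for large $t$ by (3.4). By Assumption 2(a), $x_t=1$ then implies $h_{t+1}\ge c$. So (6.1) holds with $\varepsilon=c$.

*Case 2: $\inf_{t\ge T}z_t>0$ for some $T$.* Take $\varepsilon$ to be this infimum. Then (6.1) follows from $h_{t+1}\ge z_{t+1}$.

*Case 3: $z_T>0$ for some $T$, and $\inf_{t\ge T}z_t=0$.* Take $\varepsilon=\min\{c,z_T\}$. The events $F_n=\{\inf_t\overline h_t\ge1/n\}$ have a union of probability one, so it is enough to prove (6.1) almost surely on each of them. Fix $n$, and choose $K$ with $z_{T+K}<1/n$.

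If a history $s$ has $\overline h(s0^K)<1/n$, then $K$ further zeros rule out $F_n$, so $\mathbb P_i(F_n\mid s)\le1-q^K$ by (3.2). By Lévy's law, almost surely on $F_n$ only finitely many realized histories are of this kind. Thus, for all large $t$, the history $s=x^{t-K-1}$ satisfies $\overline h(s0^K)\ge1/n$.

Take such a $t\ge T+K$. Inequality (6.1) is trivial unless $x_t=1$ and $|h_{t-K}|<\varepsilon$. In that case $0\le z_{t-K}\le h(s)\le z_T$. Applying the nondecreasing map $g(\cdot,0)$ a total of $K$ times gives

$$0\le h(s0^K)\le z_{T+K}<1/n\le\overline h(s0^K).$$

An opportunity that arrives after $s0^K$ is therefore taken. The realized history $x^t$ is coordinatewise at least $s0^K1$, so Assumption 2(a) and (b) give

$$h_{t+1}\ge h(s0^K1)=g\big(h(s0^K),1\big)\ge g(0,1)\ge c\ge\varepsilon.$$

This proves (6.1). ∎
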